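# The Space Needed to Approximate an L^p-Difference for p > 2, Even in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fong and Strauss showed how to approximate $\sum_i|a_i-b_i|^p$ in little space, for $p\le2$, when each value $a_i$ and each value $b_i$ appears once in a data stream. We treat $p>2$ in the same model. Let the functions have domain and range $\{1,\dots,n\}$. Let the relative error $\varepsilon$ and the failure probability $\delta$ lie in $[n^{-c},c]$, for a small constant $c=c(p)$. We prove that every one-pass algorithm needs
$$\Omega\Big(n^{1-2/p}\big(\varepsilon^{-2}\log(1/\delta)+\varepsilon^{-4/p}\log^{2/p}(1/\delta)\log n\big)\log n\Big)$$
bits, even if the $2n$ values arrive in uniformly random order. When $\varepsilon$ or $\delta$ is a constant, known linear sketches match this bound. When both are, the answer is $\Theta(n^{1-2/p}\log^2n)$.

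Those sketches also accept values that are broken into arbitrary increments and ordered by an adversary. So, where the bounds match, aggregating the data and shuffling it together save only a constant factor in space. Our proof does not convert the algorithm into a linear sketch. It uses the fact that an algorithm with little memory forgets when most of its input arrived.

## 1 Introduction

Two routers each produce a table of traffic counts, and a central facility wants to know how much the tables differ. The facility sees each entry once, in an order that it does not control, and it has no room to store either table. Feigenbaum, Kannan, Strauss and Viswanathan [FKSV99] studied the $L^1$-difference in this *function-value* model. Fong and Strauss [FS01] gave a small-space algorithm for the $L^p$-difference $\sum_i|a_i-b_i|^p$, for rational $p\in(0,2]$.

Their paper raised three matters that concern us. First, their method does not give small relative error for $p>2$. Second, it applies a nonlinear function to each value, so it needs the input to be *grouped*: $a_i$ must arrive whole, and not as a sequence of increments. They suggested that a method tailored to grouped input might have advantages. Third, they called for a theory of random-self-reducibility for streams, one use of which would be to show that a problem is hard on average.

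For $p>2$, the space is now known to be $n^{1-2/p}$ up to logarithmic factors. At constant error, the best algorithms are linear sketches with $O(n^{1-2/p}\log n)$ counters of $O(\log n)$ bits each. These make no use of grouping. An algorithm for function-value streams has more freedom, since it can round, hash or otherwise transform each value. If the order is random, it has more freedom still. We show that this freedom does not help.

> Fix $p>2$, and consider two functions from $\{1,\dots,n\}$ to $\{1,\dots,n\}$. Approximating their $L^p$-difference in one pass, with small constant relative error and small constant failure probability, takes $\Theta(n^{1-2/p}\log^2n)$ bits. This holds whether the order of the values is adversarial or uniformly random.

Theorem 3 gives the dependence on the error and on the failure probability.

### 1.1 Why Existing Methods Do Not Apply

Sharp lower bounds for $p>2$ have been proved by counting the rows of a linear sketch. They are carried over to general algorithms by theorems that turn an algorithm into a linear sketch. Those theorems use streams in which each coordinate is updated many times, whereas in our streams the difference $a_i-b_i$ receives two updates. As far as we know, at constant error no lower bound of order greater than $n^{1-2/p}\log n$ was available for function-value streams, even in adversarial order.

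We prove instead that an arbitrary small-space algorithm shares one property of a linear sketch of noisy data. Moving a single input value by $x$ costs about as much likelihood as it would under a Gaussian law, a factor exponential in $x^2$. The precise statement is Lemma 7, and the lower bounds follow from it.

### 1.2 Organization

Section 2 gives the model and two standard facts about Gaussian noise. Section 3 states and proves the main theorem. Section 4 compares it with earlier work and lists open problems.

## 2 Background

### 2.1 Model of Computation

The input is a pair $a,b\in\{1,\dots,n\}^n$. The stream consists of the $2n$ tuples $(e,a_e,+1)$ and $(e,b_e,-1)$, each appearing once. An algorithm with space $S$ is in one of at most $2^S$ states between tuples. It may compute without limit, and it has free access to a random string. We assume that the state records how many tuples have been read. This adds $O(\log n)$ bits, which is negligible here.

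In *random order*, the tuples are permuted uniformly at random. For every $a$ and $b$, the algorithm must succeed with the stated probability over the permutation and its random string. An algorithm for adversarial order is also an algorithm for random order.

### 2.2 Information and Gaussian Noise

We measure information in nats and use three standard tools. The first is the chain rule. The second is the inequality $\sum_eI(h_e;O)\le H(O)$ for independent variables $h_e$. The third is Pinsker's inequality: the law of $(X,Y,Z)$ is within total variation $\sqrt{I(X;Y\mid Z)/2}$ of the corresponding law in which $X$ and $Y$ are independent given $Z$.

**Lemma 1.** *Let $g$ be a standard Gaussian vector. Let $W$ take finitely many values and be a function of $\mu+g$ and of independent randomness. Put $P(w\mid\mu)=\Pr(W=w)$. Then each $P(w\mid\cdot)$ is smooth, and is either identically zero or everywhere positive. Moreover,*
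$$\nabla_\mu\ln P(w\mid\mu)=E[g\mid W=w],\qquad E\big\|E[g\mid W]\big\|^2\le2I(g;W),$$
*and $\|\nabla_\mu P(w\mid\mu)\|\le1$.*

*Proof.* The function $P(w\mid\cdot)$ is the convolution of a $[0,1]$-valued function with the Gaussian density. Differentiating the density gives $\nabla P=E[g\,\mathbf 1_{W=w}]$. This gives the identity and, by Cauchy–Schwarz in each direction, the last inequality.

A law with mean $m$ has relative entropy at least $\langle m,m\rangle-\ln Ee^{\langle m,g\rangle}=\|m\|^2/2$ with respect to the law of $g$. Apply this to the law of $g$ given $W=w$, and average over $w$. □

**Lemma 2.** *Let $P(w\mid z)$ be a smooth family of distributions indexed by a point $z$ of a circle, with each $P(w\mid\cdot)$ positive or identically zero. Let $z$ be uniform, and let $\mathcal J=E_z\sum_w(\partial_zP)^2/P$ be the Fisher information. For $d>0$,*
$$E_z\sum_w\ \sup_{0\le x\le d}\Big(\sqrt{P(w\mid z+x)}-\sqrt{P(w\mid z)}\Big)^2\le d^2\mathcal J/4 .$$

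*Proof.* By Cauchy–Schwarz, the supremum is at most $d\int_0^d\big(\partial_z\sqrt{P(w\mid z+x)}\big)^2dx$. Now sum over $w$, average over $z$, and use $(\partial\sqrt P)^2=(\partial P)^2/(4P)$. □

## 3 The Lower Bound

This section is devoted to the following theorem. Throughout, $n$ is sufficiently large.

**Theorem 3.** *For each real $p>2$ there is a $c>0$ with the following property. Let $\varepsilon,\delta\in[n^{-c},c]$. Suppose that, for all $a,b\in\{1,\dots,n\}^n$, a one-pass algorithm reading the stream in random order outputs $(1\pm\varepsilon)\sum_e|a_e-b_e|^p$ with probability at least $1-\delta$. Then its space is at least*
$$c\,n^{1-2/p}\Big(\varepsilon^{-2}\log(1/\delta)+\varepsilon^{-4/p}\log^{2/p}(1/\delta)\log n\Big)\log n .$$

### 3.1 Intuition

Take $\varepsilon$ and $\delta$ constant. Let $b-a$ be Gaussian noise of unit size, perhaps with one *spike* of height $\Delta\approx n^{1/p}$ at a random index. The algorithm must notice the spike.

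A linear sketch with $m$ counters sees the spike with squared signal-to-noise ratio about $m\Delta^2/n$. Since it does not know where to look, it needs this ratio to be about $\log n$. Each counter also needs about $\log n$ bits, so that rounding errors do not accumulate. We must recover both logarithms for an arbitrary algorithm.

The second logarithm comes from time scales. Cut the stream into blocks of equal length. The state at a given moment must serve blocks of about $\log n$ different lengths. So for some length, the state devotes only $O(S/\log n)$ of Fisher information to a block (Lemma 6).

The first logarithm does not follow from a bound on Fisher information alone. A density proportional to $\cos^2(\pi z/\Delta)$ on $[-\Delta/2,\Delta/2]$ has Fisher information only $O(\Delta^{-2})$, yet a shift by $\Delta$ is detected with certainty. We must show that an algorithm cannot create such a hard edge.

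Suppose that $a_i$ arrived after all the blocks. The states hardly reveal this, so we may pretend that it arrived in the first block. There we move it slightly, and let the noise of that block account for the change. We then pretend that it arrived in the second block, move it again, and so on. Many independent sources of noise share the displacement, and this produces Gaussian tails.

The difficulty is that after some steps we are conditioning on an unlikely event, and the remaining blocks might no longer behave typically. We handle this by attaching a short summary to each block. The summary determines how the block responds to a small move, and moves made in other blocks do not disturb it.

### 3.2 The Hard Distribution

**Definition 4.** Let $\mathbb T$ be the circle of circumference $2n^{3/4}$, and let $\lambda=n^{1/4}$. For $x\in\mathbb T$, put $\mathrm{val}(x)=\lceil\lambda\cdot\mathrm{dist}(x,0)\rceil$. For $v\in\mathbb R^n$, the random stream $\mathcal D(v)$ is formed as follows. Choose independent uniform *centers* $y_e\in\mathbb T$ and independent standard Gaussians $g_e,g'_e$. Put
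$$a_e=\mathrm{val}(y_e+g_e),\qquad b_e=\mathrm{val}(y_e+v_e+g'_e).$$
Give each tuple an independent uniform arrival time in $[0,1]$.

Almost surely the values lie in $\{1,\dots,n\}$. The order is uniformly random, and each tuple carries its own independent noise. We write $1_i$ for the $i$th unit vector. When $v$ is random, it is independent of everything else in Definition 4.

**Proposition 5.** *There is an absolute constant $C_0$ such that, for each $\gamma>0$, the following hold for some $c>0$ whenever $n^\gamma\le\Delta\le n^{1/2-\gamma}$.*

*(a) (Counting spikes.) Let $u,t$ be integers with $1\le u\le t\le n^c$ and $u\le c\log_2n$. Let $v=\Delta\sum_{\alpha=1}^ts_\alpha1_{i_\alpha}$, with independent uniform indices $i_\alpha$ and fair bits $s_\alpha$. Suppose that an algorithm reading $\mathcal D(v)$ outputs $Y\in\{0,\dots,t\}$ with $|Y-\sum s_\alpha|<\sqrt{tu}/C_0$, except with probability $2^{-C_0u}$. Then $S\ge cn\Delta^{-2}\log^2n$.*

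*(b) (Measuring a spike.) Let $H\in\mathbb R$ and $\delta\in[n^{-c},c]$, and let $i$ be a uniform index. Suppose that an algorithm accepts $\mathcal D(H1_i)$ and rejects $\mathcal D((H+\Delta)1_i)$, each except with probability $\delta$. Then $S\ge cn\Delta^{-2}\log(1/\delta)\log n$.*

We prove this in Section 3.4 and deduce Theorem 3 in Section 3.5.

### 3.3 Moving One Value

#### 3.3.1 Blocks

Let $k$ be a positive multiple of 4, let $B$ be a positive integer, and put $K=kB$ and $\beta=1/(4K)$. Given $\theta\in[0,1/4]$, *block* $j$ is the time interval $[\theta+(j-1)\beta,\ \theta+j\beta)$, for $1\le j\le K$.

Call an index *movable* if its $b$-tuple arrives in $[3/4,1]$, and its $a$-tuple arrives either in the first half of some block or in $[1/2,5/8)$. Indices are movable independently, with probability $1/16$. Let $V$ be the set of movable indices, and let $N=|V|$.

For $e\in V$, we generate the time of the $a$-tuple from four independent uniform variables: a bit $h_e$, a *home block* $\chi_e\in\{1,\dots,K\}$, an offset in $[0,\beta/2)$, and a late time in $[1/2,5/8)$. If $h_e=1$, the tuple arrives in its home block at its offset. If $h_e=0$, it arrives at its late time.

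The *setting* $\omega$ consists of:

- the algorithm's random string and the set $V$;
- the offsets, late times and $b$-times of the movable indices;
- the centers, times and entries $v_e$ of all other indices.

Given $\omega$, we write $y$ for the vector of movable centers. Let $W_0$ be the state at time $\theta$, let $W_j$ be the state at the end of block $j$, and let $W_*$ be the state at time $3/4$. The *run* is $(y,\chi,h,W_0,\dots,W_K,W_*)$. It is not affected by the entries of $v$ on $V$.

Different tuples have independent noise. So, given $y$, $\chi$ and $h$, the states have probability
$$P_0(W_0)\ \prod_{j=1}^KP_j(W_j\mid W_{j-1};y)\ \ P_*(W_*\mid W_K;y). \tag{1}$$
Here $P_j$ depends on $(y,\chi,h)$ only through the set $\{e:\chi_e=j,\ h_e=1\}$ and its centers. Likewise, $P_*$ depends on them only through $\{e:h_e=0\}$ and its centers.

For $i$ uniform in $V$, put
$$J_j=E\Big[\big(\partial_{y_i}\ln P_j(W_j\mid W_{j-1};y)\big)^2\ \Big|\ \chi_i=j,\ h_i=1\Big],\qquad J=\frac1K\sum_jJ_j .$$

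**Lemma 6.** *For every algorithm, every distribution of $v$, every $k$ and every integer $L\ge1$, there are $\theta$ and $B=2^\ell$, with $2L\le\ell<3L$, such that $E_\omega[NJ]\le16KS/L$.*

*Proof.* Let $\mathcal F$ consist of the random string, $v$, all centers and all times. Let $W(\tau)$ be the state at time $\tau$, taken to be the initial state if $\tau<0$. Let $\mathbf g$ be the vector of noises of the tuples arriving in $[\tau-\beta,\tau-\beta/2)$, and put
$$\Phi_\beta(\tau)=E\,\big\|E[\mathbf g\mid\mathcal F,W(\tau-\beta),W(\tau)]\big\|^2 .$$
Given $\mathcal F$, the noise before time $\tau-\beta$ affects the future only through $W(\tau-\beta)$. So Lemma 1 gives
$$\Phi_\beta(\tau)\le2I\big(\mathbf g;W(\tau)\ \big|\ \mathcal F,\text{ noise before time }\tau-\beta\big).$$

As $\ell$ varies, the windows $[\tau-\beta,\tau-\beta/2)$ are disjoint. By the chain rule, these bounds sum to at most $2H(W(\tau))\le2S$. Hence one of the $L$ choices of $\ell$ has $\int_0^1\Phi_\beta\le2S/L$. Averaging over $\theta\in[0,1/4]$, we find $\theta$ with $\sum_j\Phi_\beta(\theta+j\beta)\le8KS/L$.

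If a movable $a$-tuple $e$ lies in block $j$, then by Lemma 1 the conditional mean of its noise is $\partial_{y_e}\ln P_j$. The movable tuples therefore contribute $E_\omega[NJ/2]$ to the last sum. □

#### 3.3.2 Overview

For the rest of Section 3.3, fix $\omega$, assume $1\le S\le N/16$, and put
$$\xi=K(S/N)^{1/4},\qquad\eta=K\xi .$$
All implied constants in this section are absolute. The next lemma is the main technical content of the paper.

**Lemma 7.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\Delta^2J\le c_0kK$ and $2^k\eta\le c_0$. Let $i$ be uniform in $V$ and independent of the run. Then there is an event $G$, determined by the run, $i$ and auxiliary randomness, such that $\Pr(G)\ge1/4$ and*
$$E\big[\mathbf 1_G\,f(i,\,y+x1_i,\,W_*)\big]\le2^k\big(E\,f(i,y,W_*)+O(\eta)\big) \tag{2}$$
*for every $[0,1]$-valued function $f$ and every multiple $x$ of $\Delta/B$ in $[0,\Delta]$.*

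We first define the block summaries. Next we prove an inequality for one small step, and chain the steps into a walk. Finally, we show that a walk of large weight often exists.

#### 3.3.3 Summaries of the blocks

For $0\le l\le k$, let $d_l=\Delta2^{-l}/B$. For an index $e$ with $h_e=1$ and $\chi_e=j$, put
$$r_{e,l}=\min\left(2,\ \frac{P_j(W_j\mid W_{j-1};\,y+d_l1_e)}{P_j(W_j\mid W_{j-1};\,y)}\right),$$
and toss an independent coin that equals 1 with probability $r_{e,l}/2$. The *tag* $T_e$ consists of $h_e$ and, if $h_e=1$, these $k+1$ coins.

Let $m=\lceil\sqrt{NS}\rceil$, so that $S\le m\le N/2$. Choose distinct random indices $e_1,\dots,e_m\in V$ and a uniform $m'\in\{0,\dots,m-1\}$. The *sample* is $e_1,\dots,e_{m'}$, and we take $i=e_{m'+1}$. We use the following notation.

- $Z_j$, the *summary* of block $j$, is the list of tags of the sampled indices with home block $j$. We put $Z=(Z_1,\dots,Z_K)$.
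- $C$ consists of the sample, the index $i$, and the centers and home blocks of all movable indices other than $i$.
- $z=y_i$, and $O=(W_0,\dots,W_K,W_*,Z)$.
- $\Pr_0$ and $E_0$ are conditioned on $h_i=0$. For $j\ge1$, $\Pr_j$ and $E_j$ are conditioned on $h_i=1$ and $\chi_i=j$.

Under each of these laws, $C$ has the same distribution, and $z$ is uniform and independent of $C$.

**Claim 8.** *For each $j$, the laws of $(C,z,O)$ under $\Pr_0$ and $\Pr_j$ are within total variation $O(\xi)$.*

*Proof.* Condition on $y$, $\chi$ and the sample. The bits $h_e$ are then independent, and $O$ can be written in $(K+2)S+(k+2)m\le3Km$ bits. Since $i$ is uniform outside the sample,
$$I(h_i;O\mid C,z,\chi_i)\le\frac{3Km}{N-m}=O\big(K\sqrt{S/N}\big).$$
Conditioning on $\chi_i=j$ increases this bound by a factor of at most $K$. When $h_i=0$, the value of $\chi_i$ has no effect on $O$. Pinsker's inequality gives the claim. □

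**Claim 9.** *The conditional expectation*
$$Q_{j,l}=E_j[r_{i,l}\mid C,z,W_0,\dots,W_K,Z]$$
*is a function of $(C,z,W_{j-1},W_j,Z_j)$ alone. For every function $\varphi(C,z,O)$ with values in $[0,1]$,*
$$\big|E_j[(r_{i,l}-Q_{j,l})\,\varphi]\big|=O(\xi).$$

*Proof.* Fix $y$ and $\chi$, and sum (1) over $W_*$. The joint probability of the bits $h$, the tags and $W_0,\dots,W_K$ is then $P_0(W_0)$ times a product over blocks. Factor $j$ involves only $W_{j-1}$, $W_j$ and the indices with home block $j$. This proves the first assertion.

By the chain rule,
$$\sum_{s=1}^{m}I\big(T_{e_s};W_*\ \big|\ y,\chi,W_0,\dots,W_K,\ e_1,\dots,e_s,\ T_{e_1},\dots,T_{e_{s-1}}\big)\le H(W_*)\le S .$$
Since $m'$ is uniform, $I(T_i;W_*\mid C,z,\chi_i,W_0,\dots,W_K,Z)\le S/m$.

The tag $T_i$ contains $h_i$, and the event $\{h_i=1,\ \chi_i=j\}$ has probability $1/(2K)$. So under $\Pr_j$, given $(C,z,W_0,\dots,W_K,Z)$, the $l$th coin of $i$ and $W_*$ have mutual information at most $2KS/m=O(\xi^2)$. Now $E_j[r_{i,l}\varphi]$ is twice the expectation of that coin times $\varphi$. If the coin were conditionally independent of $W_*$, this would equal $E_j[Q_{j,l}\varphi]$. Pinsker's inequality bounds the difference. □

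We set $Q_{j,l}=1$ where it is undefined, so that $Q_{j,l}\in[0,2]$ everywhere. For a function $\varphi$ of $(C,z,O)$, we write $\varphi(z+x)$ for its value when $z$ is replaced by $z+x$ and the other arguments are unchanged.

#### 3.3.4 Steps and walks

**Claim 10.** *If $\varphi(C,z,O)\in[0,1]$ does not depend on $Z_j$, then*
$$E_0[Q_{j,l}(z)\,\varphi(z+d_l)]\le E_0[\varphi(z)]+O(\xi).$$

*Proof.* By Claims 8 and 9, the left side is $E_j[r_{i,l}\,\varphi(z+d_l)]+O(\xi)$. Write this expectation as an integral against (1), summing out $Z_j$. Under $\Pr_j$, the only factor of (1) that involves $z$ is $P_j$. The tags in other blocks do not involve $z$ either. Also,
$$r_{i,l}\,P_j(W_j\mid W_{j-1};y)\le P_j(W_j\mid W_{j-1};y+d_l1_i).$$
After the change of variable $z\mapsto z-d_l$, the integral is therefore at most $E_j[\varphi(z)]$. Apply Claim 8 once more. □

A *walk* is a sequence $(j_1,l_1),\dots,(j_M,l_M)$ in which the blocks $j_s$ are distinct. Its positions are $x_0=0$ and $x_s=x_{s-1}+d_{l_s}$. Put $q_s=Q_{j_s,l_s}(z+x_{s-1})$. The *weight* of the walk is the random variable
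$$\mathrm{wt}=\min_{0\le s\le M}q_1q_2\cdots q_s,$$
where the empty product is 1.

**Claim 11.** *For each fixed walk and each $f(C,z,W_*)\in[0,1]$,*
$$E_0[\mathrm{wt}\cdot f(z+x_M)]\le E_0[f(z)]+O(\eta).$$

*Proof.* Define $\varphi_M=f$ and
$$\varphi_{s-1}(z)=\min\big(1,\ Q_{j_s,l_s}(z)\,\varphi_s(z+d_{l_s})\big).$$
By Claim 9, the only summaries on which $\varphi_s$ depends are $Z_{j_{s+1}},\dots,Z_{j_M}$. So Claim 10 applies, and gives $E_0\varphi_{s-1}\le E_0\varphi_s+O(\xi)$. There are at most $K$ steps, so $E_0\varphi_0\le E_0f+O(\eta)$. Since $f\le1$, backward induction on $s$ gives $\varphi_0(z)\ge\mathrm{wt}\cdot f(z+x_M)$. □

#### 3.3.5 Finding a walk

Divide the blocks into $k$ *groups* of $B$ consecutive blocks. Let $I$ be a dyadic subinterval of $[0,\Delta]$ of level $l\le k$, that is, of length $\Delta2^{-l}$. A group can traverse $I$ from left to right in $B$ steps of length $d_l$, using its blocks in time order. Let $q_1,\dots,q_B$ be the factors of these steps. We say that the group *crosses* $I$ if $q_1\cdots q_s\ge1/2$ for all $s\le B$. Put $U^2=\Delta^2J/B$.

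**Claim 12.** *For $I$ of level $l$, the $\Pr_0$-probability that a group fails to cross $I$, averaged over the groups, is $O(4^{-l}U^2+\eta)$.*

*Proof.* Under $\Pr_0$, the $a$-tuple of $i$ arrives after all the blocks. Hence, given $(C,z)$, the pairs $(W_j,Z_j)$ form a Markov chain whose law does not involve $z$, and whose $j$th transition depends only on $W_{j-1}$. Let step $s$ use block $j$, and put
$$\mu_s=E_0[q_s-1\mid C,z,W_{j-1}].$$
Then the variables $q_s-1-\mu_s$ are martingale differences. We show that
$$E_0|\mu_s|+E_0(q_s-1)^2=O(d_l^2J_j+\xi). \tag{3}$$

The shift of $z$ in the definition of $q_s$ may be dropped, because $z$ is uniform and independent of $C$ and the chain. The law of $(C,z,W_{j-1})$ is the same under $\Pr_0$ and $\Pr_j$. So, by Claim 8, computing both terms of (3) under $\Pr_j$ changes them by $O(\xi)$.

Under $\Pr_j$, the variable $Q_{j,l}$ is a conditional mean of $r_{i,l}$. As $r_{i,l}$ is a truncated likelihood ratio, $E_j[r_{i,l}\mid C,z,W_{j-1}]\le1$. The two terms are therefore at most $E_j[1-r_{i,l}]$ and $E_j(1-r_{i,l})^2$. Let $\rho$ be the ratio before truncation. Then $E_j\rho=1$, so $E_j[1-r_{i,l}]=E_j(\rho-2)_+$. For all $\rho\ge0$,
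$$(\rho-2)_+\le2(\sqrt\rho-1)^2,\qquad(1-\min(\rho,2))^2\le6(\sqrt\rho-1)^2 .$$
Lemma 2 gives $E_j(\sqrt\rho-1)^2\le d_l^2J_j/4$, and (3) follows.

Now consider the three conditions
$$\sum_s(q_s-1)^2\le\frac1{16},\qquad\sum_s|\mu_s|\le\frac14,\qquad\max_{s'}\Big|\sum_{s\le s'}(q_s-1-\mu_s)\Big|\le\frac14 .$$
By (3), Markov's inequality and Doob's maximal inequality, they hold except with probability $O(\sum_jd_l^2J_j+B\xi)$, where $j$ runs over the group. We have $\ln q\ge(q-1)-(q-1)^2$ for $|q-1|\le1/4$. So when the conditions hold, every partial product is at least $e^{-9/16}>1/2$. Finally, the average of $\sum_jd_l^2J_j$ over the groups is $Bd_l^2J=4^{-l}U^2$. □

*Proof of Lemma 7.* Call a dyadic interval of level at most $k$ *bad* if more than $k/4$ groups fail to cross it. By Claim 12 and Markov's inequality, the expected number of bad intervals under $\Pr_0$ is
$$\sum_{l=0}^k2^l\cdot O\big(\min(1,4^{-l}U^2)+\eta\big)=O(U+2^k\eta).$$
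The hypotheses give $U^2\le c_0k^2$, so this is at most $k/8$ when $c_0$ is small. Let $G$ be the event that $h_i=0$ and fewer than $k/4$ intervals are bad. Then $\Pr(G)\ge1/4$.

Suppose that $G$ holds. Start from $[0,\Delta]$ and repeatedly halve bad intervals. This ends in a partition into at most $k/4$ dyadic intervals, none of them bad. Assign distinct groups to these intervals uniformly at random, one interval at a time. At least $3k/4$ groups cross the current interval, and fewer than $k/4$ have been used. So all the intervals are crossed with probability at least $2^{-k/4}$.

A partition and an assignment together define a walk from $0$ to $\Delta$. This walk passes through $x$, because $\Delta/B$ is a multiple of every $d_l$. Stop the walk at $x$. If all the intervals are crossed, its weight is at least $2^{-k/4}$. Therefore
$$\mathbf 1_G\le2^{k/2}\sum_{\text{partitions}}\ \operatorname*{avg}_{\text{assignments}}\mathrm{wt},$$
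where the sum is over all partitions into at most $k/4$ dyadic intervals. These correspond to binary trees with at most $k/4$ leaves, so there are at most $4^{k/4}$ of them.

Claim 11 now gives $E_0[\mathbf 1_Gf(z+x)]\le2^k(E_0f+O(\eta))$. This implies (2), since $G\subseteq\{h_i=0\}$ and $E_0f\le2Ef$. □

### 3.4 Top Level Argument

Lemma 7 transfers bounds from the true value of $y_i$ to displaced values. We apply it to the following bound, which holds for a decoder that is not told $i$.

**Lemma 13.** *Fix $\omega$. Let $\Theta(w,y)\in[0,1]$ be smooth in $y$, with $\|\nabla_y\Theta\|\le1$. For $d>0$ and $i$ uniform in $V$,*
$$E\,|\Theta(W_*,y+d1_i)-\Theta(W_*,y)|\le\frac{2d^2S}N+\frac{4d}{\sqrt N}.$$

*Proof.* Let $P(w\mid y)$ be the law of $W_*$ given $y$, $\chi$ and $h$. By Lemma 1, its Fisher informations in the $N$ coordinates sum to at most $2S$.

Call a run *steep* if $P(W_*\mid y+x1_i)<P(W_*\mid y)/4$ for some $x\in[0,d]$. For a steep run, the supremum in Lemma 2 is at least $P(W_*\mid y)/4$. So steep runs have probability at most $2d^2S/N$.

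The other runs contribute at most
$$\int_0^dE\big[\mathbf 1_{\text{not steep}}\,|\partial_i\Theta(W_*,y+x1_i)|\big]\,dx\le4d\,E|\partial_i\Theta(W_*,y)|\le\frac{4d}{\sqrt N}.$$
The first inequality uses $P(w\mid y)\le4P(w\mid y+x1_i)$ and a change of variable. The second is Cauchy–Schwarz. □

*Proof of Proposition 5.* Put $L=4\lfloor(\gamma/200)\log_2n\rfloor$, so that $2^L=\Theta(n^{\gamma/50})$. We take $c\le\gamma/300$. In each part we choose a multiple $k$ of 4 with $k\le L$, and derive a contradiction from the assumption
$$S\le c_1kLn/\Delta^2, \tag{4}$$
where $c_1$ is a small absolute constant. This gives the stated bounds.

Choose $B$ and $\theta$ by Lemma 6. Call $\omega$ *regular* if $N\ge n/20$ and $NJ\le1600KS/L$. A setting fails to be regular with probability at most $1/100+o(1)$. For regular $\omega$, assumption (4) gives $\Delta^2J\le c_0kK$. It also gives $S\le n^{1-\gamma}$. Since $K\le L8^L$,
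$$8^L\eta=O\big(L^22^{9L}n^{-\gamma/4}\big)\le n^{-\gamma/20}. \tag{5}$$
So Lemma 7 applies to every regular setting.

*Part (b).* Take $k=4\lfloor\log_2(1/\delta)/8\rfloor$, so that $4\le k\le L$ and $2^k\le\delta^{-1/2}$. Apply Lemma 6 with $v=0$. By Markov's inequality, there is a regular $\omega$ for which both errors are $O(\delta)$ when $i$ is uniform in $V$.

Let $f(i,y,w)$ be the probability that the algorithm rejects, given that its state at time $3/4$ is $w$ and that the movable $b$-tuples are centered at $y+H1_i$. Then
$$Ef(i,y,W_*)=O(\delta),\qquad Ef(i,y+\Delta1_i,W_*)\ge1-O(\delta).$$
By (2) and (5),
$$\tfrac14-O(\delta)\le2^k\cdot O(\delta+\eta)=O(\sqrt\delta).$$
This is false when $c$ is small.

*Part (a).* Take $k=L$. Enlarge $\omega$ so that it also records which $i_\alpha$ are movable, and records $(i_\alpha,s_\alpha)$ for the others. Given $\omega$, the $t_1$ movable pairs $(i_\alpha,s_\alpha)$ are independent, uniform in $V\times\{0,1\}$, and independent of the run.

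Since $Et_1=t/16$ and $t_1\le t$, we have $t_1\ge t/32$ with probability at least $1/31$. As $1/31>2/100$, we can fix a regular $\omega$ with $t_1\ge t/32$ and with conditional error at most $100\cdot2^{-C_0u}$.

We first show that a spike is invisible on $G$. Let $\Theta$ be as in Lemma 13, and let $d=\Delta/4^L$, which is a multiple of $\Delta/B$. Apply (2) to
$$f(i,y,w)=|\Theta(w,y+d1_i)-\Theta(w,y)|$$
at $x=0,d,\dots,\Delta-d$, and add the results. By Lemma 13, (4) and (5),
$$E\big[\mathbf 1_G\,|\Theta(W_*,y+\Delta1_i)-\Theta(W_*,y)|\big]\le8^L\left(\frac{2d^2S}N+\frac{4d}{\sqrt N}+O(\eta)\right)\le n^{-\gamma/60}. \tag{6}$$
Indeed, the three terms are $O(2^{-L}L^2)$, $O(2^Ln^{-\gamma})$ and $O(n^{-\gamma/20})$.

For $\nu\in\{0,\dots,t\}$, let $\Theta_\nu(w,y')$ be the probability that the output is $\nu$, given state $w$ at time $3/4$ and movable $b$-tuples centered at $y'$. By Lemma 1, inequality (6) applies to $\Theta_\nu$ and to each of its translates.

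For each movable $\alpha$, let $G_\alpha$ be the event of Lemma 7 for the index $i_\alpha$, with independent auxiliary randomness. The bits $s$ are independent of the run, the indices and these events. Form $s'$ from $s$ by drawing a fresh bit wherever $G_\alpha$ holds.

Pass from $s$ to $s'$ one bit at a time. Given the run, the indices and the events, the movable bits of every intermediate vector are still uniform. Bit $\alpha$ changes only on $G_\alpha$. So (6) applies to each change, for the translate of $\Theta_\nu$ determined by the other spikes. Summing over $\alpha$ and $\nu$, we see that the output laws for $s$ and $s'$ have expected total variation at most $t(t+1)n^{-\gamma/60}$.

If the two outputs are equal and both are correct, then the two sums are close. Hence
$$\Pr\Big(\Big|\sum s_\alpha-\sum s'_\alpha\Big|\ge\frac{2\sqrt{tu}}{C_0}\Big)\le200\cdot2^{-C_0u}+t(t+1)n^{-\gamma/60}. \tag{7}$$

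Let $t_2$ be the number of events $G_\alpha$ that hold. Then $Et_2\ge t_1/4$, so $t_2\ge t_1/8\ge t/256$ with probability at least $1/7$. Given $t_2$, the difference of the two sums has the law of $\mathrm{Bin}(2t_2,1/2)-t_2$. By the standard lower bound for binomial tails, this is at least $x$ with probability $\Omega(e^{-O(x^2/t_2)})$, for $0\le x\le t_2$.

So for large $C_0$, the left side of (7) is $\Omega(2^{-u})$, with a constant that does not depend on $C_0$. The last term of (7) is $o(n^{-c})$, and $n^{-c}\le2^{-u}$. This is a contradiction when $C_0$ is large enough. ∎

### 3.5 From Spikes to the L^p-Difference

Let $F=\sum_e|a_e-b_e|^p$, and let $m_p=E|g'_e-g_e|^p$.

**Lemma 14.** *Fix $p>2$. Suppose that $v$ has at most $n^{1/(2p)}$ nonzero entries and that $\|v\|_p\le2n^{1/p}$. Then, under $\mathcal D(v)$,*
$$E\,\big|F/\lambda^p-m_pn-\|v\|_p^p\big|=O\big(n^{1-1/(2p)}\big).$$

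*Proof.* Put $D_e=v_e+g'_e-g_e$. We always have $|a_e-b_e|/\lambda\le|D_e|+1/\lambda$. We also have $|a_e-b_e|/\lambda\ge|D_e|-1/\lambda$, unless the arc from $y_e+g_e$ to $y_e+g_e+D_e$ contains $0$ or its antipode. Given the noise, this has probability at most $|D_e|n^{-3/4}$. Hence
$$E\Big|F/\lambda^p-\sum_e|D_e|^p\Big|\le\sum_eE\big[p(|D_e|+1)^{p-1}/\lambda+|D_e|^{p+1}n^{-3/4}\big]=O(n^{3/4}).$$

Outside the support of $v$, the sum of the variables $|D_e|^p-m_p$ has mean zero and standard deviation $O(\sqrt n)$. On the support,
$$E\big||D_e|^p-|v_e|^p-m_p\big|=O(1+|v_e|^{p-1})=O(n^{1-1/p}).$$
Adding these bounds proves the lemma. □

*Proof of Theorem 3.* Take $c$ small, and let $v$ be as in Lemma 14. By Markov's inequality, $F/\lambda^p$ is within $\varepsilon n$ of $m_pn+\|v\|_p^p$, except with probability $\delta$. So the algorithm's output on $\mathcal D(v)$ determines $\|v\|_p^p$ to within $\kappa\varepsilon n$, except with probability $2\delta$, where $\kappa=m_p+2^p+2$.

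We apply Proposition 5 with $\gamma=\frac12\min(1/p,\ 1/2-1/p)$. For small $c$, the parameters chosen below are in the ranges that the proposition and Lemma 14 require.

For the first term, put $H=n^{1/p}$ and $\Delta=\kappa\varepsilon n^{1/p}$. Then $(H+\Delta)^p-H^p\ge p\kappa\varepsilon n>2\kappa\varepsilon n$, so a threshold on the output separates the two cases of part (b). This gives
$$S=\Omega\big(n^{1-2/p}\varepsilon^{-2}\log(1/\delta)\log n\big).$$

For the second term, put
$$u=\Big\lfloor\frac{\log_2(1/(3\delta))}{C_0}\Big\rfloor,\qquad t=\Big\lfloor\frac u{(3C_0\kappa\varepsilon)^2}\Big\rfloor,\qquad\Delta=(n/t)^{1/p}.$$
The $t$ indices in part (a) are distinct except with probability $t^2/n\le\delta$. When they are distinct, $\|v\|_p^p=(n/t)\sum s_\alpha$. The output then gives $\sum s_\alpha$ to within $\kappa\varepsilon t\le\sqrt{tu}/(3C_0)$. Rounding to $\{0,\dots,t\}$ at most doubles this error, and the total failure probability is at most $3\delta\le2^{-C_0u}$. Part (a) gives
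$$S=\Omega\big(n^{1-2/p}t^{2/p}\log^2n\big)=\Omega\big(n^{1-2/p}\varepsilon^{-4/p}\log^{2/p}(1/\delta)\log^2n\big).\qquad∎$$

### 3.6 Cost of the Best Algorithms

For constant $\delta$, Ganguly [Gan15] approximates $\|x\|_p^p$ under arbitrary increments and decrements using $O(n^{1-2/p}(\varepsilon^{-2}+\varepsilon^{-4/p}\log n))$ words. For constant $\varepsilon$, Ganguly and Woodruff [GW18] use $O(n^{1-2/p}(\log(1/\delta)+\log^{2/p}(1/\delta)\log n))$ words. Both apply to $x=a-b$, and a word has $O(\log n)$ bits when the values are polynomially bounded.

**Corollary 15.** *If $\varepsilon$ or $\delta$ is a constant, the bound of Theorem 3 is optimal up to a constant factor, in both adversarial and random order.*

### 3.7 Coarse Approximation and the Largest Difference

**Corollary 16.** *Fix $\gamma>0$. Consider one-pass, random-order algorithms for $a,b\in\{1,\dots,n\}^n$ whose failure probability is a sufficiently small absolute constant.*

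*(a) For fixed $p>2$ and $1\le A\le n^{1/2-1/p-\gamma}$, approximating $\|a-b\|_p$ within the factor $A$ takes $\Omega(n^{1-2/p}A^{-2}\log^2n)$ bits.*

*(b) For $n^{-1/2+\gamma}\le\varepsilon\le n^{-\gamma}$, approximating $\|a-b\|_\infty$ to within $\varepsilon\|a-b\|_2$ takes $\Omega(\varepsilon^{-2}\log^2n)$ bits.*

*Proof.* Use Proposition 5(a) with $t=u=1$. Take $\Delta$ to be a large constant times $An^{1/p}$ for (a), and a large constant times $\varepsilon\sqrt n$ for (b).

With probability $1-o(1)$, a stream without the spike has $\|a-b\|_p=O(\lambda n^{1/p})$ and $\|a-b\|_\infty=O(\lambda\sqrt{\log n})$. With probability $1-o(1)$, a stream with the spike has $\|a-b\|_\infty\ge\lambda\Delta/2$. In both cases $\|a-b\|_2=O(\lambda\sqrt n)$ with probability $1-o(1)$. So the output reveals whether the spike is present. ∎

Part (b) matches CountSketch [CCF02], although the algorithm is not asked to report where the largest difference occurs.

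## 4 Discussion

### 4.1 Relationship with Previous Work

For $p\le2$, Indyk [I00] removed the need for grouped input, and Kane, Nelson and Woodruff [KNW10] found the optimal space at constant failure probability. For $p>2$, polynomial lower bounds for the difference of two functions come from two-party communication [SS02, BJKS04]. Indyk and Woodruff [IW05] attained the exponent $1-2/p$. A recent comparison of the known bounds appears in [WXZ26].

The closest earlier results concern linear sketches. Andoni, Nguyen, Polyanskiy and Wu [ANPW13] showed that $\Omega(n^{1-2/p}\log n)$ rows are needed. The dependence on $\varepsilon$ and $\delta$ was studied in [LW13, GW18]. Our hard inputs, Gaussian noise with spikes, are taken from this line of work. Counting about $\varepsilon^{-2}$ spikes to obtain $\varepsilon^{-4/p}$ appears in [WZ12].

Li, Nguyen and Woodruff [LNW14] and Ai, Hu, Li and Woodruff [AHLW16] convert algorithms that work on very long streams into linear sketches. Jiang, Liu and Yu [JLY26] do so for streams of polynomial length, and use this to transfer sketching lower bounds. Our contribution is the lower bound for streams in which each value appears once, in random order. No general conversion can be assumed for short, restricted streams, as the separations of Kallaugher and Price [KP20] show.

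Several of our tools are borrowed. Revealing a random sample to destroy correlations, as in Claim 9, is the pinning method [Mon08, RT12]. Summing information over dyadic time scales, as in Lemma 6, follows [BGW20, BZ25]. Lower bounds that survive a random division of the input were studied in [CCM08]. The $\cos^2$ density of Section 3.1 is the one behind the rounding scheme of [KORW08]. To our knowledge, Lemma 7 and the method of passing one value from block to block are new.

### 4.2 Random-Self-Reducibility

Fong and Strauss randomize *values*, by shifting and scaling them, so that a function that is accurate on a small set of inputs becomes accurate on average for every input. We also shift the values, through the centers $y_e$. But our main reduction randomizes *arrival times*.

This reduction is leaky in their sense, and Claim 8 bounds the leak. Claim 9 is what allows it to be applied many times in succession. The outcome is hardness on average: in the range of Corollary 15, explicit distributions of inputs, read in random order, are as hard as the worst case, up to a constant factor.

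### 4.3 Non-grouped Input Representation

Corollary 15 shows that, for $p>2$ and in its range of parameters, grouping saves at most a constant factor in space. This depends on our taking a difference. For a single stream of unit insertions, $O(n^{1-2/p})$ bits suffice at constant error when $p>3$ [BKSV14]. In that setting, random order also improves the dependence on $\varepsilon$ [WZ21].

### 4.4 Open Problems

In adversarial order, taking a median of independent copies extends our constant-error bound to failure probability $1/3$. In random order the copies share a permutation, and we have proved the bound only for a small constant failure probability. We have not treated failure probabilities below $n^{-c}$, values that are larger than any polynomial in $n$, or more than one pass. Finally, Lemma 7 moves one coordinate. A version that moves many coordinates at once might transfer the known sketching lower bounds for matrix norms to function-value streams.

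## References

[AHLW16] Y. Ai, W. Hu, Y. Li, D. Woodruff. New characterizations in turnstile streams with applications. CCC 2016.

[ANPW13] A. Andoni, H. Nguyen, Y. Polyanskiy, Y. Wu. Tight lower bound for linear sketches of moments. ICALP 2013.

[BGW20] M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS 2020.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68, 2004.

[BKSV14] V. Braverman, J. Katzman, C. Seidell, G. Vorsanger. An optimal algorithm for large frequency moments using $O(n^{1-2/k})$ bits. APPROX/RANDOM 2014.

[BZ25] M. Braverman, O. Zamir. Optimality of frequency moment estimation. STOC 2025.

[CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[CCM08] A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC 2008.

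[FKSV99] J. Feigenbaum, S. Kannan, M. Strauss, M. Viswanathan. An approximate $L^1$-difference algorithm for massive data streams. FOCS 1999.

[FS01] J. Fong, M. Strauss. An approximate $L^p$-difference algorithm for massive data streams. *Discrete Math. Theor. Comput. Sci.* 4, 2001.

[Gan15] S. Ganguly. Taylor polynomial estimator for estimating frequency moments. ICALP 2015.

[GW18] S. Ganguly, D. Woodruff. High probability frequency moment sketches. ICALP 2018.

[I00] P. Indyk. Stable distributions, pseudorandom generators, embeddings and data stream computation. FOCS 2000.

[IW05] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[JLY26] Jiang, Liu, Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. FOCS 2026.

[KNW10] D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA 2010.

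[KORW08] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.

[KP20] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.

[LNW14] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.

[LW13] Y. Li, D. Woodruff. A tight lower bound for high frequency moment estimation with small error. APPROX/RANDOM 2013.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[SS02] M. Saks, X. Sun. Space lower bounds for distance approximation in the data stream model. STOC 2002.

[WXZ26] D. Woodruff, S. Xie, S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

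[WZ12] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012.

[WZ21] D. Woodruff, S. Zhou. Separations for estimating large frequency moments on data streams. ICALP 2021.
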